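# Reunion probability of $N$ walkers with a finite killing rate: third order transition and Tracy–Widom laws beyond free fermions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $N$ Brownian walkers on $[0,L]$ with absorbing (model A), periodic (model B) or reflecting (model C) boundary conditions, which are killed at a finite rate $c$ while two of them are in contact. They form a Lieb–Liniger gas in imaginary time, and are free fermions only at $c=\infty$. For every fixed $c\in(0,\infty)$, with time and length proportional to $N$, we prove that the normalized reunion probability has a third order phase transition as $N\to\infty$. In the critical window it converges to $\mathcal F_1$, $\mathcal F_2$ and $\mathcal F_2/\mathcal F_1$ in the three models respectively, where $\mathcal F_1$ and $\mathcal F_2$ are the Tracy–Widom distributions. In particular, the maximal height of $N$ such interacting excursions has GOE fluctuations. The critical length and the width of the window are given by elliptic integrals.

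## 1 Introduction

Fluctuating lines that repel at short range, such as steps on a crystal surface, are usually modelled after de Gennes [1] and Fisher [2] by vicious walkers: Brownian motions that die at their first encounter. A basic observable is the reunion probability, the probability that walkers which start together survive and come back together.

Schehr, Majumdar, Comtet and Forrester [5], continuing [3,4], studied this quantity on a segment of length $L$, divided by its value at $L=\infty$. It is essentially a partition function of Yang–Mills theory on the sphere. As $L$ decreases it therefore undergoes the third order transition of Douglas and Kazakov [6]. Adapting the double scaling analysis of Gross and Matytsin [7], they found that the crossover is described by the Tracy–Widom distributions [8]. We recall that, if $\mathsf B_s$ is the operator on $L^2(0,\infty)$ with kernel $\mathrm{Ai}(x+x'+s)$, then [8,9]

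$$\mathcal F_1(s)=\det(1-\mathsf B_s),\qquad \mathcal F_2(s)=\det(1-\mathsf B_s^2),\qquad \frac{\mathcal F_2(s)}{\mathcal F_1(s)}=\det(1+\mathsf B_s).\tag{1}$$

Rigorous results on the transition and its critical window were obtained in [10–13].

All of these works rest on the fact that vicious walkers are free fermions. Does the picture survive when this structure is lost? We answer this question for walkers whose encounters are lethal only at a finite rate. Their generator is the Lieb–Liniger Hamiltonian [14], and the allowed momenta are the solutions of $N$ coupled Bethe equations. When time and length are proportional to $N$, the interaction changes the critical length at leading order. We prove that it changes neither the order of the transition nor the three crossover functions.

Stéphan [15] argued, heuristically and numerically, that Tracy–Widom laws should persist at the edge of trapped interacting gases. Proofs of such laws without free fermions exist for other models, for instance the asymmetric exclusion process [16] and the top path of alternating sign matrices [17]. They use exact reductions to Fredholm determinants or Pfaffians. We know of no such reduction here, and of no earlier treatment of the reunion transition at finite $c$.

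Our method is a change of variables which maps all solutions of the Bethe equations onto one fixed product lattice. In the new variables the interacting weight is a free fermion weight, multiplied by the exponential of an almost quadratic functional of the density fluctuations. We show that this factor has the same limiting average on the lattice and in the continuum, even in the critical window. It therefore cancels from the normalized reunion probability.

Several tools are borrowed. Baik and Liu [11] compared discrete and continuous Hankel determinants by a contour integral. The treatment of fluctuations by transport follows [20–22], and the Gaussian linearization of a quadratic functional is in the spirit of [23]. Our unconstrained equilibrium problem was solved by Hoppe and by Kazakov, Kostov and Nekrasov [18]. It has recently also appeared in the hydrodynamics of emptiness formation [19].

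Section 2 defines the models and states the results. Section 3 derives an exact formula at finite $N$. Section 4 treats the left tail and Section 5 the double scaling regime. The elliptic formulas are derived in Appendix A.

## 2 Models and main results

Take $N$ independent standard Brownian motions on $[0,L]$ and weight their paths by $\exp\big(-c\sum_{i<j}\int_0^T\delta(x_i-x_j)\,dt\big)$, where the integrals are local times. The corresponding semigroup is $e^{-tH}$, with

$$H=-\frac12\sum_j\partial_j^2+c\sum_{i<j}\delta(x_i-x_j).\tag{2}$$

Let $p^L_t(x,x')$ be its kernel on symmetric functions, that is, the density for arriving alive at the unordered configuration $x'$. The value $L=\infty$ refers to the half-line in models A and C and to the line in model B. For $x_1>\dots>x_N>0$, the normalized reunion probability is

$$P_N(L)=\lim_{\lambda\downarrow0}\frac{p^L_T(\lambda x,\lambda x)}{p^\infty_T(\lambda x,\lambda x)}.\tag{3}$$

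We shall see that the limit exists and does not depend on $x$. In model A it is the distribution function of the maximal height $H_N$ of $N$ excursions conditioned to survive.

The following notation lets us treat the three models together.

| | Model A | Model B | Model C |
|---|---|---|---|
| boundary conditions | absorbing | periodic | reflecting |
| $\kappa$ | $1$ | $0$ | $1$ |
| $\epsilon$ | $1$ | $0$ | $0$ |
| quantum numbers $\mathbb L$ | $\mathbb Z$ | $\mathbb Z+\frac{N-1}2$ | $\mathbb Z$ |
| crossover function $\mathcal F$ | $\mathcal F_1$ | $\mathcal F_2$ | $\mathcal F_2/\mathcal F_1$ |

We put $M=(1+\kappa)N$ and $b=N/M$, and work in the regime

$$T=M,\qquad L=\ell N,\qquad c\in(0,\infty)\ \text{fixed}.\tag{4}$$

By Brownian scaling, any $T=\tau M$ reduces to (4) upon replacing $c$ by $c\sqrt\tau$ and $L$ by $L/\sqrt\tau$.

Let $\mathbf K,\mathbf E$ be the complete elliptic integrals with parameter (squared modulus) $m$, where $m\in(0,1)$ is the unique solution of

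$$\mathbf K^2\big[2(2-m)\mathbf E\mathbf K-3\mathbf E^2-(1-m)\mathbf K^2\big]=\frac{6\pi^4}{c^2}.\tag{5}$$

Define the positive constants $\ell_c$ and $\sigma$ by

$$\ell_c=c\left[\frac{\mathbf K\,(2\mathbf E-(1-m)\mathbf K)}{\pi^2}-\frac14\right],\qquad \sigma^3=\frac1c\left[\frac{m\mathbf K^2}{(\mathbf K-\mathbf E)^2}-1\right].\tag{6}$$

**Theorem 1 (critical window).** *In each model, in the regime (4) and for every fixed $s\in\mathbb R$,*

$$\lim_{N\to\infty}P_N\big(N(\ell_c+\sigma sM^{-2/3})\big)=\mathcal F(s).$$

*In particular, for excursions of duration $2N$ with fixed killing rate $c$,*

$$\lim_{N\to\infty}\Pr\big(H_N\le \ell_cN+2^{-2/3}\sigma N^{1/3}s\big)=\mathcal F_1(s).$$

To describe the left tail, let $\theta(k)=2\arctan(k/c)$ and $w(k)=\log(1+c^2/k^2)$. For a probability measure $\mu$ on $\mathbb R$ put

$$\mathcal E[\mu]=\frac12\int k^2\,d\mu+\frac12\langle\mu,w*\mu\rangle.$$

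Call $\mu$ *admissible* if it has a density satisfying

$$2\pi\mu\le\ell+\theta'*\mu.\tag{7}$$

**Theorem 2 (third order transition).** *In each model, in the regime (4) and for every fixed $\ell>0$,*

$$-\lim_{N\to\infty}\frac{\log P_N(\ell N)}{NM}=\phi(\ell):=\min_{\mu\ \mathrm{admissible}}\mathcal E[\mu]-\min_\mu\mathcal E[\mu].$$

*The function $\phi$ vanishes for $\ell\ge\ell_c$, is positive for $\ell<\ell_c$, and satisfies*

$$\phi(\ell)\sim\frac{(\ell_c-\ell)^3}{12\sigma^3}\qquad(\ell\uparrow\ell_c).\tag{8}$$

The cubic law matches the left tail $\log\mathcal F(s)\sim-b|s|^3/12$ of the crossover functions. As $c\to\infty$ one finds $\ell_c\to2$ and $\sigma\to2^{-2/3}$. After rescaling to unit time, these values give the scaling variables of [5]: $2^{11/6}N^{1/6}(L-\sqrt{2N})$ in models A and C, and $2^{2/3}N^{1/6}(L-2\sqrt N)$ in model B. As $c\to0$, $\ell_c\sim2(3c/\pi^2)^{1/3}$.

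Below, $C$ and $c_1$ denote positive constants independent of $N$, which may change from line to line.

## 3 Derivation of the exact formula

Let $\mathcal R$ consist of the vectors $e_i-e_j$ with $i<j$, together with $e_i+e_j$ when $\kappa=1$. Put $\Lambda=(1+\kappa)L$, and for $k\in\mathbb R^N$ define

$$Y(k)=\Lambda k+\sum_{\alpha\in\mathcal R}\theta(\alpha\cdot k)\,\alpha,\qquad F(k)=e^{-T|k|^2/2}\prod_jk_j^{2\epsilon}\prod_{\alpha\in\mathcal R}\frac{(\alpha\cdot k)^2}{(\alpha\cdot k)^2+c^2}.$$

As in [24], the Jacobian matrix $Y'$ is symmetric and $Y'\ge\Lambda$. Hence $Y$ is a diffeomorphism of $\mathbb R^N$ and

$$|k-k'|\le|Y(k)-Y(k')|/\Lambda.\tag{9}$$

The solutions of the Bethe equations form the set $\mathcal B=Y^{-1}(2\pi\mathbb L^N)$.

**Proposition 3.** *For all $N$ and all $L,T,c>0$,*

$$P_N(L)=\frac{(2\pi)^N}{\int F(k)\,dk}\sum_{k\in\mathcal B}\frac{F(k)}{\det Y'(k)}.\tag{10}$$

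On the ring this follows from the known completeness and norms of Bethe states [25]. The wave functions in a box go back to Gaudin [26]. We give a short proof covering all three models, using a contour shift of the kind employed on the line in [27].

*Proof.* Let $\mathcal G$ be the group of permutations if $\kappa=0$, and of signed permutations if $\kappa=1$. Let $\mathrm{ch}(\tau)$ be the product of the signs of $\tau\in\mathcal G$ in model A, and $1$ otherwise. By reflection, we may regard $H$ as acting on functions on $(\mathbb R/\Lambda\mathbb Z)^N$ with $f(\tau x)=\mathrm{ch}(\tau)f(x)$, with delta potentials on the hyperplanes $\alpha\cdot x\in\Lambda\mathbb Z$. These hyperplanes cut $\mathbb R^N$ into cells.

Put $S(u)=(u-ic)/(u+ic)=-e^{i\theta(u)}$ and, off the hyperplanes,

$$e_k(x)=e^{ik\cdot x}\prod_{\alpha}S(\alpha\cdot k)^{\lfloor\alpha\cdot x/\Lambda\rfloor},\qquad q_t(x,x')=\int\frac{dk}{(2\pi)^N}\,e^{-t|k|^2/2}e_k(x)\overline{e_k(x')}.$$

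The power of $S(\alpha\cdot k)$ in the integrand is zero or has the sign of $\alpha\cdot(x-x')$. Moreover $S^{\pm1}$ is analytic and bounded by $1$ for $\pm\operatorname{Im}u\ge0$. The shift $k\to k+i(x-x')/t$ therefore gives

$$|q_t(x,x')|\le(2\pi t)^{-N/2}e^{-|x-x'|^2/2t},\tag{11}$$

and $q_t$ equals this Gaussian when $x$ and $x'$ lie in the same cell.

For $n\in\mathbb Z^N$ we have $e_k(x+\Lambda n)=(-1)^{\sum_\alpha\alpha\cdot n}e^{in\cdot Y(k)}e_k(x)$. Poisson summation in the variable $Y$ yields

$$\sum_{\tau,n}\mathrm{ch}(\tau)\,q_t(\tau x+\Lambda n,x')=\sum_{k\in\mathcal B}\frac{e^{-t|k|^2/2}\,\Psi_k(x)\overline{e_k(x')}}{\det Y'(k)},\qquad\Psi_k(x)=\sum_\tau\mathrm{ch}(\tau)e_k(\tau x).\tag{12}$$

For $k\in\mathcal B$ the function $e_k$ is periodic. Let $r$ be the reflection in one of the hyperplanes. The identity $iu(S(u)-1)=c(S(u)+1)$ shows that $f(x)=e_k(x)+e_k(rx)$ satisfies the contact condition $\alpha\cdot\nabla f=cf$ on the positive side of that hyperplane. Pairing terms in this way shows that $H\Psi_k=\frac12|k|^2\Psi_k$.

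Now integrate (12) against a continuous function $f(x')$ with compact support in a cell. By the right side, the result evolves under $e^{-tH}$. By the left side and (11), it tends uniformly to $\sum_{\tau,n}\mathrm{ch}(\tau)f(\tau x+\Lambda n)$ as $t\downarrow0$. Hence (12) equals $p^L_t(x,x')$.

By the symmetry of this kernel in $x'$, we may replace $e_k(x')$ by $\Psi_k(x')/|\mathcal G|$. As $L\to\infty$ only $n=0$ survives on the left, so $p_t^\infty$ is given by the same expression with $\sum_{\mathcal B}1/\det Y'$ replaced by $(2\pi)^{-N}\int dk$.

For small $x_1>\dots>x_N>0$,

$$\Psi_k(x)\prod_\alpha\Big(1-\frac{ic}{\alpha\cdot k}\Big)=\sum_\tau\mathrm{ch}(\tau)\,e^{i\tau k\cdot x}\prod_\alpha\Big(1-\frac{ic}{\alpha\cdot\tau k}\Big).$$

The poles on the right cancel by symmetry. So the part of degree $n$ in $x$ is a polynomial in $k$ of degree at most $n$, whose component of degree $n$ does not depend on $c$. In models B and C the constant term is therefore $|\mathcal G|$. In model A the polynomial is odd in each $k_j$, so the first nonzero term is $|\mathcal G|\,i^N\prod_jk_jx_j$. Taylor's formula also gives $|\Psi_k(\lambda x)|=O((\lambda|k|)^{\epsilon N})$. Dominated convergence in (3) proves (10). ∎

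## 4 Large $N$ analysis: Coulomb gas and left tail

### 4.1 The equilibrium density and the critical length

For a signed measure $\nu$ of mass zero, let $\Sigma(\nu)=-\iint\log|k-k'|\,d\nu\,d\nu$. In Fourier variables,

$$\Sigma(\nu)=\frac12\int\frac{|\hat\nu(x)|^2}{|x|}\,dx,\qquad\frac12\langle\nu,w*\nu\rangle=\frac12\int\frac{1-e^{-c|x|}}{|x|}\,|\hat\nu(x)|^2\,dx.\tag{13}$$

Thus $\mathcal E$ is strictly convex. It is lower semicontinuous with tight level sets, so it has a unique minimizer $\rho$, which is even. Put

$$U(k)=\tfrac12k^2+w*\rho(k)-\text{const},\qquad g=2\pi\rho-\theta'*\rho,$$

where the constant is chosen so that the Euler–Lagrange conditions read $U\ge0$, with equality on the support of $\rho$.

**Lemma 4.** *(a) The support of $\rho$ is an interval $[-a,a]$, on which $\rho(k)/\sqrt{a^2-k^2}$ is analytic and positive. For $|k|>a$ one has $U''>1$, $U'\ne0$ and $U(k)\ge c_1(|k|-a)^{3/2}$.*

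*(b) Near $0$, $g(k)=\ell_c-\sigma^3k^2+O(k^4)$. On all of $\mathbb R$, $\ell_c-g(k)\ge c_1\min(k^2,1)$.*

*Proof.* The support is compact because $w\ge0$. Let $w_{\rm s}(k)=-\log(k^2+c^2)$. The Euler–Lagrange conditions say that $\rho$ is the logarithmic equilibrium measure of the potential

$$V(k)=U(k)+2\int\log|k-k'|\,d\rho(k')=\tfrac12k^2-w_{\rm s}*\rho(k)-\text{const},\tag{14}$$

which is analytic for $|\operatorname{Im}k|<c$. By [28], the support is a finite union of intervals, $\rho$ is analytic in their interiors, and the function equal to $-(2\pi\rho)^2$ on the support and to $U'^2$ off it is real analytic.

Since $w''>0$ away from $0$, we have $U''=1+w''*\rho>1$ off the support. A strictly convex nonnegative function cannot vanish at both ends of a gap, so the support is an interval.

Suppose that $\rho$ vanishes at an interior point $k_0$, or faster than a square root at an endpoint $k_0$. Then $\rho+|U'|=O(|k-k_0|^{3/2})$, so the symmetric second difference quotient of $U$ at $k_0$ tends to $0$. By the definition of $U$ it also tends to the convergent expression $1+\int w''(k_0-k)\,d\rho(k)>0$. This contradiction proves (a).

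Let $G(z)=\int d\rho(k)/(z-k)$. The function $z-2G(z)+2G(z+ic)$ is analytic in the upper half-plane and has boundary values $U'+ig$. Its derivative is $1+O(z^{-3})$ at infinity and has only inverse square root singularities, at $\pm a$. The Schwarz formula for this derivative gives

$$g'(k)=-\frac{2k}{\pi}\int_a^\infty\frac{U''(t)}{t^2-k^2}\,dt,\qquad|k|<a.$$

So $g$ decreases strictly on $[0,a]$ and $g''(0)<0$. Also $g<0$ for $|k|\ge a$ and $\int g=0$, so $g(0)>0$. Appendix A shows that $g(0)$ and $-g''(0)/2$ are the constants $\ell_c$ and $\sigma^3$ of (6). ∎

In particular, $\rho$ is admissible exactly when $\ell\ge\ell_c$.

### 4.2 A concentration bound

From now on (4) holds, so $\Lambda=M\ell$. When $\kappa=1$ we put $k_{N+j}=-k_j$. Every $k\in\mathbb R^N$ then defines $M$ points, and we set

$$\mu_k=\frac1M\sum_{i\le M}\delta_{k_i},\qquad\nu_k=M(\mu_k-\rho),\qquad Z_k(x)=\Lambda x+\sum_{i\le M}\theta(x-k_i)-\kappa\theta(2x).$$

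Then $Y_j(k)=Z_k(k_j)$, and $0<Z_k'\le CM$ for large $M$. From $\Lambda\le Y'\le CM$ and $|Y_j|\le CM(1+|k_j|)$ we get

$$\Lambda^N\le\det Y'\le(CM)^N,\qquad\sum_{k\in\mathcal B}e^{-|k|^2}\le(CM)^N.\tag{15}$$

We write $\nu(f)=\int f\,d\nu$ and use the norms

$$|f|_p=\max_{1\le j\le p}\|f^{(j)}\|_\infty,\qquad\|\nu\|_p=\sup\{\nu(f):|f|_p\le1\}.$$

Fix an even smooth cutoff $\chi$, equal to $1$ on $[-a-1,a+1]$ and supported in $J=[-a-2,a+2]$.

**Lemma 5.** *For large $M$ and all $k$,*

$$F(k)\le\exp\big(-NM\mathcal E[\rho]+CM\log M-c_1\|\nu_k\|_2^2-|k|^2\big),\qquad\int F\ge e^{-NM\mathcal E[\rho]-CM}.$$

*Proof.* The second bound is Jensen's inequality with respect to $\rho^{\otimes N}$.

For the first, let $w_\eta(k)=\log\frac{k^2+c^2}{k^2+\eta^2}\le w(k)$ with $0<\eta<c$, and let $\mathcal E_\eta$ be the corresponding energy. Then

$$\log F(k)\le-NM\mathcal E_\eta[\mu_k]+Mw_\eta(0)+|k|^2.\tag{16}$$

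Take $\eta=1/M$. Since $\|(w-w_\eta)*\rho\|_\infty=O(\eta)$,

$$M^2\mathcal E_\eta[\mu_k]=M^2\mathcal E[\rho]+M^2\mu_k(U)+\tfrac12\langle\nu_k,w_\eta*\nu_k\rangle+O(M).$$

Let $|f|_2\le1$ and $f(0)=0$. We have $\hat w_\eta\ge0$, and $\hat w_\eta(x)\ge c_1/(1+|x|)$ for $|x|\le M$. Moreover $|\hat\nu_k|\le2M$ and $|\widehat{\chi f}|\le C/(1+x^2)$. Splitting the Fourier integral at $|x|=M$ and using Cauchy–Schwarz gives

$$\nu_k(\chi f)^2\le C+C\langle\nu_k,w_\eta*\nu_k\rangle.$$

Finally, $\nu_k((1-\chi)f)^2\le CM^2\mu_k(U)$ and $|k|^2\le CM(1+\mu_k(U))$. ∎

### 4.3 The rate function

We prove the first assertion of Theorem 2. By Lemma 5, $(NM)^{-1}\log\int F\to-\mathcal E[\rho]$. It remains to estimate the sum in (10).

*Upper bound.* By (15) it suffices to bound $F(k)e^{|k|^2}$ along any sequence of points $k\in\mathcal B$ with $F(k)\ne0$. By (16) we may assume that the second moments of $\mu_k$ are bounded and, along a subsequence, that $\mu_k\to\mu$ weakly. Using (16) with $\eta$ fixed, and then letting $\eta\downarrow0$, gives $\limsup(NM)^{-1}\log(Fe^{|k|^2})\le-\mathcal E[\mu]$.

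Since $F(k)\ne0$, the $M$ points are distinct, except possibly for a pair at $0$. The increasing function $Z_k$ maps them into $2\pi\mathbb L$. An interval $[x,x']$ therefore contains at most $2+(Z_k(x')-Z_k(x))/2\pi$ of them. In the limit this is (7).

*Lower bound.* Let $\mu$ be admissible with finite energy. By convexity we may take it even. Put $y_\mu(x)=\ell x+\theta*\mu(x)$. Let $x_1,\dots,x_N$ be the quantiles of $\mu$ of orders $(i-\frac12)/M$, keeping only the positive ones if $\kappa=1$.

By (7), the numbers $My_\mu(x_j)/2\pi$ are at least $1$ apart. Round them up to distinct $I_j\in\mathbb L$ and put $k=Y^{-1}(2\pi I)\in\mathcal B$. Since $Y_j(x)=My_\mu(x_j)+O(1)$, (9) gives $|k-x|=O(M^{-1/2})$. Hence $\mu_k\to\mu$, with convergence of second moments.

Since $Z_k'\le CM$, the $M$ points are at least $c_1/M$ apart. Pairs at distance less than $\eta$ thus contribute $O(M^2\eta\log\eta^{-1})$ to $\log F$, and the factor $\prod k_j^{2\epsilon}$ contributes $O(M\log M)$. So $(NM)^{-1}\log F(k)\to-\mathcal E[\mu]$, and this single term gives the lower bound.

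The admissible set is nonempty and weakly closed, so the constrained minimum is attained. By Lemma 4(b), $\phi(\ell)=0$ exactly when $\ell\ge\ell_c$.

### 4.4 The order of the transition

Put $\Delta=\ell_c-\ell>0$. Write $\mu=\rho+\nu$ and $\tilde\nu=\nu-\theta'*\nu/2\pi$, whose Fourier transform is $(1-e^{-c|x|})\hat\nu$. The constraint (7) reads $2\pi\tilde\nu\le\ell-g$. By (13),

$$\mathcal E[\mu]-\mathcal E[\rho]=\mu(U)+\tfrac12\langle\nu,w*\nu\rangle,\qquad\Sigma(\tilde\nu)\le\tfrac12\langle\nu,w*\nu\rangle\le\Sigma(\nu).\tag{17}$$

For $\beta>0$ let $r^2=2\Delta/\beta$ and

$$n(k)=\frac\beta{2\pi}\Big[k^2-\frac{r^2}2-|k|\sqrt{(k^2-r^2)_+}\Big].$$

Then $2\pi n\le\beta k^2-\Delta$, with equality on $[-r,r]$. The bracket is the real part of the boundary value of $z^2-r^2/2-z\sqrt{z^2-r^2}=O(r^4/z^2)$. It follows that $n$ has mass zero and that

$$-\int\log|k-k'|\,n(k')\,dk'=-\frac\beta6(r^2-k^2)_+^{3/2},\qquad\Sigma(n)=\frac{\Delta^3}{12\beta}.$$

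Take first $\beta>\sigma^3$ and $\Delta$ small. Every admissible $\mu$ has $\tilde\nu\le n$ on $[-r,r]$. By convexity of $\Sigma$,

$$\Sigma(\tilde\nu)\ge\Sigma(n)-\frac\beta3\int_{-r}^r(r^2-k^2)^{3/2}(\tilde\nu-n)\,dk\ge\frac{\Delta^3}{12\beta}.$$

Next take $\beta<\sigma^3$ and $\gamma>0$, and define $n$ with $(1+\gamma)\Delta$ in place of $\Delta$. Choose $k_0<a$ such that $\ell_c-g\ge\beta k^2$ on $[-k_0,k_0]$. Let $\nu$ vanish outside this interval. Inside it, let $\nu$ equal $n$ plus the constant, of order $\Delta^2$, that restores mass zero.

Then $\|\nu\|_{L^\infty}=O(\Delta)$ and $\|\nu\|_{L^1}=O(\Delta^{3/2})$, so $\theta'*\nu=O(\Delta^{3/2})$. Hence $\rho+\nu$ is an admissible probability density for small $\Delta$, supported in $[-a,a]$. Since $\nu-n$ has mass zero and is $O(\Delta^2/(1+k^2))$, we have $\Sigma(\nu-n)=O(\Delta^4)$. By (17),

$$\phi(\ell)\le\frac{(1+\gamma)^3\Delta^3}{12\beta}\,(1+o(1)).$$

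Letting $\gamma\downarrow0$ and $\beta\to\sigma^3$ in the two bounds proves (8), and completes the proof of Theorem 2. ∎

## 5 Large $N$ analysis: double scaling regime

Throughout this section $\ell=\ell_c+\sigma sM^{-2/3}$ with $s$ fixed. When $\kappa=1$ the measures $\nu$ are even, and test functions are replaced by their even parts.

### 5.1 A free fermion reference gas

With $V$ as in (14), define

$$F_0(x)=\prod_jx_j^{2\epsilon}e^{-MV(x_j)}\prod_\alpha(\alpha\cdot x)^2.$$

Let $\mathbb E$ be the expectation for the probability measure proportional to $F_0\,dx$, and write $\nu=\nu_x$. Expanding the smooth part of the interaction around $\rho$ gives, with a constant $C_N$, the exact identity

$$F=C_NF_0\,e^{Q_0(\nu)},\qquad Q_0(\nu)=\frac b2\langle\nu,w_{\rm s}*\nu\rangle-\frac\kappa4\,\nu\big(w_{\rm s}(2\,\cdot)\big).\tag{18}$$

By (13), for $\nu\ne0$ of mass zero,

$$0\le\frac12\langle\nu,w_{\rm s}*\nu\rangle=\frac12\int\frac{e^{-c|x|}}{|x|}|\hat\nu|^2\,dx<\Sigma(\nu).\tag{19}$$

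In particular $Q_0\ge-C\|\nu\|_2$. The mean of $Q_0$ under $\rho^{\otimes N}$ is $O(M)$. Therefore both bounds of Lemma 5 also hold for $C_NF_0$, and

$$\mathbb E\,e^{c_1\|\nu\|_2^2}\le e^{CM\log M}.\tag{20}$$

*Coordinates for the fluctuations.* Fix a smooth $\varphi_0\ge0$ with bounded derivatives, vanishing near $[-a,a]$, and with $\varphi_0(x)\ge|x|$ for $|x|\ge a+1$. Given an integer $q\ge2$, define $\varphi_n$ for $n\ge1$ as the product of $n^{-q-1}$, the $n$-th real trigonometric basis function of $[-a-3,a+3]$, and a smooth cutoff supported in that interval and equal to $1$ on $J$.

Then $\sum_n|\varphi_n|_q^2<\infty$, so $X=(\nu(\varphi_n))_{n\ge0}$ lies in the Hilbert space $\mathcal H$ of square summable sequences. Expand $\chi f$ in a Fourier series, and use that $\nu$ is positive outside $[-a,a]$. This shows that $\nu(\chi f)$ is a bounded linear function of $X$, and that

$$|\nu(\chi f)|\le C\|f\|_{C^{q+1}(J)}|X|,\qquad|\nu((1-\chi)f)|\le CX_0\,\sup_x\frac{|f(x)|}{1+|x|}.\tag{21}$$

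In particular $c_1\|\nu\|_{q+1}\le|X|\le C\|\nu\|_q$.

*Small displacements.* Put $D\psi(x,x')=(\psi(x)-\psi(x'))/(x-x')$ and

$$\Xi\psi=V'\psi-2\int D\psi(\cdot,x')\,d\rho(x'),$$

$$\mathcal Q(\psi)=\frac b2\Big[\iint(D\psi)^2d\rho\,d\rho+\rho(V''\psi^2)\Big]-\kappa\big(\epsilon-\tfrac12\big)\rho(\psi/x).$$

**Lemma 6.** *Let $p\ge2$ and $t=\|\psi\|_{C^{2p+1}(\mathbb R)}\le M/2$, with $\psi$ odd if $\kappa=1$. Put $x_j'=x_j+\psi(x_j)/M$. Then*

$$\log\Big[\frac{F_0(x')}{F_0(x)}\prod_j\Big(1+\frac{\psi'(x_j)}M\Big)\Big]=-b\,\nu(\Xi\psi)-\mathcal Q(\psi)+O\Big(\frac{t(1+t+\|\nu\|_p)^2}M\Big).$$

*Proof.* With sums running over all $M$ points, the left side equals

$$b\sum_{i,i'}\log\Big(1+\frac{D\psi(x_i,x_{i'})}M\Big)-bM\sum_i\big[V(x_i')-V(x_i)\big]+\kappa\big(\epsilon-\tfrac12\big)\sum_i\log\Big(1+\frac{\psi(x_i)}{Mx_i}\Big).$$

Expand to second order in $\psi/M$ and substitute $\sum_i\delta_{x_i}=M\rho+\nu$. The terms of order $M$ cancel because $U'=0$ on $[-a,a]$. The terms of order one are those stated. The others obey the stated bound, since $V''$ and its derivatives are bounded, and $D\psi$ has derivatives $O(t)$ up to order $p$ in each variable. ∎

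We use Lemma 3.2 of [21]. Under the conclusions of Lemma 4(a), it states that $\Xi\psi=f+\text{const}$ has a solution $\psi=\Xi^{-1}f$, linear in $f$, with $\|\psi\|_{C^n}\le C\|f\|_{C^{n+2}}$. For $f$ vanishing near $[-a,a]$ the solution is $f/U'$. Splitting $f$ with $\chi$, we obtain $\|\Xi^{-1}f\|_{C^n}\le C|f|_{n+2}$. The solution is odd if $f$ is even.

Define a linear form $\mathfrak m$ and a quadratic form $\mathfrak v$ by

$$\mathcal Q(-\Xi^{-1}f/b)=\mathfrak m(f)+\tfrac12\mathfrak v(f).$$

**Lemma 7.** *With $q=19$, uniformly for $|f|_q\le M^{0.55}$,*

$$\log\mathbb E\,e^{\nu(f)}=\mathfrak m(f)+\tfrac12\mathfrak v(f)+o(1)\,(1+|f|_q^2).$$

*Proof.* Suppose that $\mathbb E\,e^{c_1\|\nu\|_p^2}\le e^K$ with $K\ge1$, and let $t=|f|_{2p+3}$. Change variables as in Lemma 6, with $\psi=-\Xi^{-1}f/b$. This gives

$$\mathbb E\,e^{\nu(f)+\mathrm{err}}=e^{\mathfrak m(f)+\mathfrak v(f)/2},\qquad|\mathrm{err}|\le Ct(1+t^2+\|\nu\|_p^2)/M.$$

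Let $0<\gamma\le1$, and suppose $t/(\gamma M)$ is below a small constant. By Jensen's inequality, $\gamma\log\mathbb E\,e^{2|\mathrm{err}|/\gamma}\le Ct(t^2+K)/M$. Apply the identity to $(1+\gamma)^{\pm1}f$ and use Hölder's inequality with exponent $1+\gamma$. The result is

$$\big|\log\mathbb E\,e^{\nu(f)}-\mathfrak m(f)-\tfrac12\mathfrak v(f)\big|\le C\big[\gamma t^2+t(t^2+K)/M\big].\tag{22}$$

First take $p=2$, $K=CM\log M$ and $\gamma=1$. We get $\log\mathbb E\,e^{\nu(f)}\le C(|f|_7^2+\log^2M)$ for $|f|_7\le c_1M$. For larger $f$ the same bound follows directly from (20).

Averaging over Gaussian multiples of $f$ gives $\mathbb E\,e^{c_1\nu(f)^2/|f|_7^2}\le e^{C\log^2M}$. Apply this to the coordinates $\varphi_n$ with $q=7$. Convexity of the exponential then gives $\mathbb E\,e^{c_1\|\nu\|_8^2}\le e^{C\log^2M}$.

Now use (22) again, with $p=8$, $K=C\log^2M$ and $\gamma=M^{-1/5}$. ∎

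From now on $q=19$. For $\kappa=0$, $\mathfrak v$ must be the known limiting variance of linear statistics in a one-cut unitary ensemble ([20], and [30, Theorem 1.1] for analytic potentials). By its definition, $\mathfrak v$ is multiplied by $1/b$ when $\kappa=1$. Thus

$$\mathfrak v(f)=\frac1{4b}\sum_{n\ge1}nf_n^2,\qquad\text{where }f(a\cos t)=\sum_nf_n\cos nt.\tag{23}$$

### 5.2 The reference gas on a lattice

Let $y(x)=\ell x+\theta*\rho(x)$. This function is odd and increasing, and

$$y'-2\pi\rho=\ell-g.$$

Let $d_Mx$ be the measure with mass $2\pi/(My'(x))$ at each point of the lattice $\mathbb X=\{x:My(x)\in2\pi\mathbb L\}$. Put

$$D_M(f)=\frac{\int F_0\,e^{\nu(f)}\prod_jd_Mx_j}{\int F_0\,e^{\nu(f)}\prod_jdx_j}.$$

**Proposition 8.** *(a) Uniformly for $|f|_q\le M^{0.55}$, one has $\log D_M(f)\le C+o(1)|f|_q^2$.*

*(b) If $f$ is fixed and analytic with bounded derivative in a strip around $\mathbb R$, then $D_M(f)\to\mathcal F(s)$.*

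*Proof.* **Step 1: a determinant.** Let $t=|f|_q$. In (a), convolve $f$ at scale $M^{-1/3}$ with an even Schwartz function whose Fourier transform has compact support and equals $1$ near $0$. This changes $f$ by $O(tM^{-4/3})$, and hence $\log D_M(f)$ by $O(tM^{-1/3})$. We may thus assume that $f$ is entire, with $|f|_2\le Ct$ and $|f'(z)|\le Ct$ for $|\operatorname{Im}z|\le M^{-1/3}$. In both (a) and (b), put $\eta=1/(t+M^{1/3})$.

Absorb the factor $1+\kappa$ into $f$, and let $\omega=e^{-MV+f}$. Let $\mathbf p(z)$ be the column vector of the first $M$ orthonormal polynomials for $\omega\,dx$. Let $\mathsf J=\mathrm{diag}(1,-1,1,\dots)$, and let $\Pi$ be $\frac12(1-\mathsf J)$, $1$ and $\frac12(1+\mathsf J)$ in models A, B and C respectively. By Andréief's identity, $D_M(f)$ is the determinant of $\int\mathbf p\,\mathbf p^{\mathsf T}\omega\,d_Mx$ on the range of $\Pi$.

Poisson summation gives $d_Mx=\sum_{n\in\mathbb Z}\mathsf e(x)^n\,dx$, where $\mathsf e=\pm e^{iMy}$. The minus sign occurs only in model B with $N$ even. Since $\operatorname{Im}y(x+i\eta)\ge\ell\eta$, we can shift contours and sum the geometric series:

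$$D_M(f)=\det\big(1+\Pi(A+A^*)\big),\qquad A=\int_{\mathbb R+i\eta}\mathbf p(z)\mathbf p(z)^{\mathsf T}\,\omega(z)\frac{\mathsf e(z)}{1-\mathsf e(z)}\,dz.\tag{24}$$

**Step 2: the trace norm.** Let $\Gamma(z)=\int\log(z-k)\,d\rho(k)$. Let $h_f$ be the bounded harmonic function on $\overline{\mathbb C}\setminus[-a,a]$ with boundary values $f$, and let $\mathsf D$ be analytic there with $|\mathsf D|^2=e^{h_f}$.

For a polynomial $p$ of degree less than $M$, the function $p\,e^{-M\Gamma}\mathsf D$ is analytic off $[-a,a]$ and vanishes at infinity. Its boundary values have squared modulus $|p|^2\omega$. By Cauchy's formula and Cauchy–Schwarz, its squared modulus at $z=x+i\eta$ is at most $(\pi\eta)^{-1}\int|p|^2\omega\,dx$. Optimizing over $p$,

$$|\mathbf p(z)|^2\,|\omega(z)\mathsf e(z)|\le\frac1{\pi\eta}\exp\big(-M\mathcal U(z)+\operatorname{Re}f(z)-h_f(z)\big),\tag{25}$$

where $\mathcal U=\operatorname{Re}(V-2\Gamma)+\operatorname{Im}y$.

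In the Joukowski variable, $h_f$ is the harmonic extension of a $C^2$ function on the circle, so it has Lipschitz constant $O(t)$. Hence $|\operatorname{Re}f-h_f|\le Ct\eta\le C$ for $|x|\le a/2$. For all $x$ it is at most $Ct(\sqrt\eta+\sqrt r+r)$, where $r=(|x|-a)_+$.

For $|x|\le a/2$,

$$\mathcal U(z)=\operatorname{Im}\int_0^z(\ell-g)=\eta\,(\ell-g(x))+O(\eta^3).$$

By Lemma 4(b), the exponent in (25) is then at most $C-c_1M\eta x^2$.

For $|x|\ge a/2$, the Hölder continuity of $\rho$ gives

$$\mathcal U(z)=U(x)+\eta\,(\ell-g(x))+O(\eta^{3/2})\ge c_1(\eta+r^{3/2}).$$

Here $M\eta\ge M^{0.45}/2$, while $Ct(\sqrt\eta+\sqrt r+r)\le\frac12c_1Mr^{3/2}+O(M^{1/3})$. The exponent is thus below $-M^{0.4}-r^{3/2}$, and this part of the contour is negligible. Altogether the trace norm satisfies

$$\|A\|_{\rm tr}\le C(M\eta^3)^{-1/2}\le C(1+t^{3/2}M^{-1/2}).$$

Since $D_M(f)\le e^{2\|A\|_{\rm tr}}$, this proves (a).

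**Step 3: the limit.** Let $f$ be fixed, and put $\Theta(z)=\pi M\int_0^z\rho$. By Lemma 4(a), $V$ is one-cut regular, so the Riemann–Hilbert analysis of [29] applies. See [30, Section 4] for the version including the factor $e^f$.

In a fixed complex neighbourhood of $0$, that analysis expresses $\sqrt\omega$ times the first column of the Riemann–Hilbert solution as $C_MS_M(z)(e^{-i\Theta},e^{i\Theta})^{\mathsf T}$. Both matrices have determinant $1$, $C_M$ is constant in $z$, and $S_M$ is analytic and bounded uniformly in $M$. Since $S_M(z')^{-1}S_M(z)=1+O(z-z')$, the Christoffel–Darboux formula gives

$$\sqrt{\omega(z)\omega(z')}\;\mathbf p(z)^{\mathsf T}\mathbf p(z')=\frac{\sin(\Theta(z)-\Theta(z'))}{\pi(z-z')}+O\big(e^{|\operatorname{Im}\Theta(z)|+|\operatorname{Im}\Theta(z')|}\big).$$

Put $\mathbf v_z=e^{i\Theta(z)}\sqrt{\omega(z)}\,\mathbf p(z)$ and $z=\zeta/(\sigma M^{1/3})$. Locally uniformly for $\zeta,\zeta'$ in the upper half-plane,

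$$\frac{\mathbf v_z^{\mathsf T}\overline{\mathbf v_{z'}}}{\sigma M^{1/3}}\to\frac i{2\pi(\zeta-\overline{\zeta'})},\qquad\frac{\mathbf v_z^{\mathsf T}\mathbf v_{z'}}{\sigma M^{1/3}}\to0,\qquad\pm\frac{\mathsf e\,e^{-2i\Theta}}{1-\mathsf e}\to e^{i(s\zeta+\zeta^3/3)}.\tag{26}$$

When $\kappa=1$ we also have $\mathsf J\mathbf v_z=\overline{\mathbf v_{-\bar z}}$.

The limiting scalar products are realized in $L^2(0,\infty)\oplus L^2(0,\infty)$. Let $u_\zeta(x)=e^{i\zeta x}/\sqrt{2\pi}$. Then the rescaled $\mathbf v_z$ corresponds to $(u_\zeta,0)$, its conjugate corresponds to $(0,\overline{u_\zeta})$, and $\mathsf J$ exchanges the two components. Since $\int u_\zeta(x)u_\zeta(x')e^{i(s\zeta+\zeta^3/3)}d\zeta=\mathrm{Ai}(x+x'+s)$, the matrix $\pm(A+A^*)$ corresponds to

$$\begin{pmatrix}0&\mathsf B_s\\ \mathsf B_s&0\end{pmatrix}.$$

To make this precise, write $\operatorname{Tr}(\pm\Pi(A+A^*))^n$ as a sum of $n$-fold integrals of products of the quantities in (26). Step 2 and Cauchy–Schwarz dominate the integrands by Gaussians in $\operatorname{Re}\zeta$. Hence all these traces converge to those of the limiting operator. The trace norms are bounded, so the Fredholm series converge as well. By (1), the limit of (24) is $\mathcal F(s)$ in each model, and in model B it does not depend on the sign. ∎

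Let $\mathbb E^{\rm d}$ be the expectation for the probability measure proportional to $F_0\prod_jd_Mx_j$. Then

$$\mathbb E^{\rm d}e^{\nu(f)}=\frac{D_M(f)}{D_M(0)}\,\mathbb E\,e^{\nu(f)}.\tag{27}$$

Since $D_M(0)\to\mathcal F(s)>0$ and $\int e^{-x^2}d_Mx\le C$, the bound (20) also holds for $\mathbb E^{\rm d}$. So the event

$$\Omega=\{\|\nu\|_2\le M^{0.51}\}$$

has probability tending to $1$ under both measures.

### 5.3 Decoupling the Bethe equations

Define a diffeomorphism $k\mapsto u$ of $\mathbb R^N$ by

$$My(u_j)=Y_j(k),\qquad j=1,\dots,N.\tag{28}$$

It maps $\mathcal B$ onto $\mathbb X^N$. Define $\Phi$ by $F(k)\,dk=C_NF_0(u)e^{\Phi(u)}du$. Since $\det(\partial u/\partial k)=\det Y'/\prod_jMy'(u_j)$, the same function $\Phi$ appears in the numerator and in the denominator of (10). Together with (18), this gives the exact identities

$$P_N=D_M(0)\,\frac{\mathbb E^{\rm d}e^{\Phi}}{\mathbb E\,e^{\Phi}},\qquad\mathbb E\,e^{\Phi}=\mathbb E\,e^{Q_0(\nu)}.\tag{29}$$

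Let $h=\theta*\nu_k-\kappa\theta(2\,\cdot)$, so that $Z_k=My+h$. By (28), $|u_j-k_j|\le C(1+\|\nu_k\|_p)/M$ for any fixed $p$. In the other direction,

$$|Y_j(u)-Y_j(k)|=|Z_u(u_j)-My(u_j)|\le C(1+\|\nu_u\|_p),$$

so (9) gives $\sum_j|u_j-k_j|\le C(1+\|\nu_u\|_p)$. Consequently, on all of $\mathbb R^N$,

$$c_1(1+\|\nu_u\|_p)\le1+\|\nu_k\|_p\le C(1+\|\nu_u\|_p).\tag{30}$$

By (30), (15), Lemma 5 and its version for $C_NF_0$, the complement of $\Omega$ contributes at most $\exp(CM\log M-c_1M^{1.02})$ to each expectation in (29).

Let $X$ be the coordinates of $\nu_u$, and put $R=1+|X|$. On $\Omega$ we have $R\le CM^{0.51}$.

**Proposition 9.** *There is a continuous polynomial $Q$ of degree at most two on $\mathcal H$, independent of $N$, such that uniformly on $\Omega$*

$$\Phi=Q(X)+O(X_0R)+o(R^2).\tag{31}$$

*Proof.* Take $p=q+1$. By (21) and (30), $\|\nu_k\|_p\le CR$. Hence $h=O(R)$ in every space $C^n(\mathbb R)$. Equation (28) says that $u_j=k_j+\psi(k_j)/M$, where, again in every $C^n(\mathbb R)$,

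$$\psi=M\big[y^{-1}\circ(y+h/M)-\mathrm{id}\big]=h/y_c'+o(R),\qquad y_c':=\ell_c+\theta'*\rho.$$

The function $\psi$ is odd when $\kappa=1$. Taylor's formula gives

$$\nu_u(f)=\nu_k(f)+\rho(f'\psi)+O\big(|f|_{p+1}R^2/M\big).\tag{32}$$

Apply this to translates of $\theta$ and of its derivatives. We obtain

$$h-\mathcal Kh=\theta*\nu_u-\kappa\theta(2\,\cdot)+o(R),\qquad\mathcal Kh:=\theta'*(\rho h/y_c').$$

By Lemma 4(b), $2\pi\rho\le y_c'$. Thus the norm of $\mathcal K$ on bounded functions is at most

$$\sup_x\frac1{2\pi}\int_{-a}^a\theta'(x-k)\,dk<1.$$

Since $\mathcal K$ is smoothing, $1-\mathcal K$ is invertible on every $C^n(\mathbb R)$. With (21), this gives $\psi=\psi_X+O(X_0)+o(R)$, where

$$\psi_X=\frac1{y_c'}(1-\mathcal K)^{-1}\big[\theta*(\chi\nu_u)-\kappa\theta(2\,\cdot)\big]$$

is a bounded affine function of $X$ that does not depend on $N$.

By (32), $\nu_k(\varphi_0)=X_0+o(R)$. Hence, uniformly over functions $f$ with $\|f\|_{C^{p+1}(J)}\le1$ and $|f(x)|\le1+|x|$,

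$$\nu_k(f)=\nu_u(\chi f)-\rho(f'\psi_X)+O(X_0)+o(R).\tag{33}$$

The main term is again a bounded affine function of $X$.

Next, differentiating (28) gives

$$\det\frac{\partial u}{\partial k}=\prod_j\Big(1+\frac{\psi'(k_j)}M\Big)\cdot\det\Big[\delta_{jl}-\frac{\theta'(k_j-k_l)-\kappa\theta'(k_j+k_l)}{My'(k_j)+h'(k_j)}\Big].$$

The subtracted entries are $O(1/M)$, and $\mu_k\to\rho$ uniformly on $\Omega$. By the Fredholm expansion and Hadamard's inequality, the last determinant converges uniformly on $\Omega$ to $d_0=\det(1-\mathcal K)$, with $\mathcal K$ restricted to odd functions if $\kappa=1$. We have $d_0>0$ because the spectral radius of $\mathcal K$ is less than $1$.

Combining this with (18) and Lemma 6,

$$\Phi=Q_0(\nu_k)+b\,\nu_k(\Xi\psi)+\mathcal Q(\psi)-\log d_0+o(R^2).$$

Every term has degree at most two in the pair $(\nu_k,\psi)$, and all test functions involved are smooth with at most linear growth. Substituting (33) and $\psi=\psi_X+O(X_0)+o(R)$ proves (31). ∎

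### 5.4 Cancellation of the interaction

Let $\xi$ be the Gaussian element of $\mathcal H$ for which $\sum\lambda_n\xi_n$ has mean $\mathfrak m(\sum\lambda_n\varphi_n)$ and variance $\mathfrak v(\sum\lambda_n\varphi_n)$. Its covariance $\mathcal C$ is of trace class because $\sum|\varphi_n|_q^2<\infty$. Also $\xi_0=0$, because $\Xi^{-1}\varphi_0$ vanishes on $[-a,a]$.

Let $Q$ be a continuous polynomial of degree at most two, with quadratic part $\frac12\langle x,Bx\rangle$. We use the standard criterion that $e^{Q(\xi)}$ is integrable if and only if the compact operator $\mathcal C^{1/2}B\,\mathcal C^{1/2}$ has all its eigenvalues below $1$.

**Lemma 10.** *Under both $\mathbb E$ and $\mathbb E^{\rm d}$, $X$ converges in law to $\xi$. If functions $\Phi_M$ satisfy (31) on $\Omega$ with a polynomial $Q$ for which $e^{Q(\xi)}$ is integrable, then both expectations of $e^{\Phi_M}1_\Omega$ converge to the mean of $e^{Q(\xi)}$.*

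*Proof.* Let $\mathbb E^\#$ denote either expectation. By Lemma 7, Proposition 8(a) and (27),

$$\log\mathbb E^\#e^{\nu(f)}\le C+\mathfrak m(f)+\tfrac12\mathfrak v(f)+o(1)|f|_q^2\qquad\text{for }|f|_q\le M^{0.55}.\tag{34}$$

We linearize squares by Gaussian averaging. If $\lambda$ is a centred Gaussian vector of fixed dimension and fixed covariance $S$, the mean of $e^{\lambda\cdot x}$ is $e^{\langle x,Sx\rangle/2}$. When $|x|\le CM^{0.51}$ and $M$ is large, at least half of this mean comes from $|\lambda|\le M^{0.54}$, where (34) can be used.

In dimension one, with small variance, this gives

$$\mathbb E^\#\big[e^{c_1\nu(f)^2/|f|_q^2}\,1_\Omega\big]\le C.\tag{35}$$

By convexity of the exponential,

$$\mathbb E^\#\Big[\exp\Big(K_n\sum_{j>n}X_j^2\Big)1_\Omega\Big]\le C,\qquad K_n=\frac{c_1}{\sum_{j>n}|\varphi_j|_q^2}\to\infty.\tag{36}$$

For $f$ as in Proposition 8(b), Lemma 7 and (27) show that $\nu(f)$ has the required Gaussian limit under both measures. Every finite combination of the $\varphi_j$ is a limit in $|\cdot|_q$ of such functions, namely of its convolutions with narrow Gaussians. Hence (35) gives convergence of the finite-dimensional marginals of $X$, and (36) upgrades this to convergence in $\mathcal H$.

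It follows that $e^{\Phi_M}1_\Omega\to e^{Q(\xi)}$ in law. It remains to prove uniform integrability. For small $\gamma>0$ and large $M$, (31) implies that on $\Omega$

$$(1+\gamma)\Phi_M\le C_\gamma+\tfrac12\langle X,B'X\rangle,\qquad\langle x,B'x\rangle=(1+\gamma)\langle x,Bx\rangle+\gamma|x|^2+C_\gamma x_0^2.$$

Since $\xi_0=0$, the last term does not contribute to $\mathcal C^{1/2}B'\mathcal C^{1/2}$. So the spectrum of this operator stays strictly below $1$ when $\gamma$ is small.

Let $\mathcal C_n$ be the compression of $\mathcal C$ to the coordinates $0,\dots,n$. We have $(\mathcal C_n+\eta)^{1/2}\to\mathcal C^{1/2}$ in norm as $n\to\infty$ and $\eta\downarrow0$. Hence there are $\beta\in(0,1)$ and $\eta>0$ such that

$$B'\le\beta\,(\mathcal C_n+\eta)^{-1}\qquad\text{for all large }n.$$

The right side is block diagonal. Apply Hölder's inequality, with exponent $\beta^{-1/2}$ on the block $0,\dots,n$.

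The other block is then the exponential of a fixed multiple of $\sum_{j>n}X_j^2$. It is controlled by (36) once $n$ is large, and we fix such an $n$. For the first block, linearize with covariance $\sqrt\beta\,(\mathcal C_n+\eta)^{-1}$ and use (34). The resulting bound is a constant times

$$\int_{\mathbb R^{n+1}}\exp\Big(\tfrac12\langle\lambda,\mathcal C_n\lambda\rangle-\tfrac1{2\sqrt\beta}\langle\lambda,(\mathcal C_n+\eta)\lambda\rangle+C|\lambda|+o(1)|\lambda|^2\Big)\,d\lambda,$$

which is bounded in $M$. Thus $\mathbb E^\#[e^{(1+\gamma)\Phi_M}1_\Omega]$ is bounded. ∎

*Proof of Theorem 1.* We apply Lemma 10 twice.

First take $\Phi_M=Q_0(\nu)$. By (21) it satisfies (31), with the polynomial $Q_0(\chi\nu)$. By (23), the limiting field lives on $[-a,a]$, and its Chebyshev moments $\nu(T_n(\cdot/a))$ are independent with variances $n/4b$. Only even $n$ occur if $\kappa=1$. Half the squared Cameron–Martin norm of this field is

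$$b\sum_{n\ge1}\frac2n\,\nu\big(T_n(\cdot/a)\big)^2=b\,\Sigma(\nu).$$

By (19), this strictly exceeds the quadratic part of $Q_0$ for every $\nu\ne0$, so the integrability criterion holds. Lemma 10 and the estimate on the complement of $\Omega$ in Section 5.3 show that $\mathbb E\,e^{Q_0(\nu)}$ is bounded.

By the second identity in (29), $\mathbb E\,e^{\Phi}$ is bounded too. Proposition 9, the convergence of $X$ and Fatou's lemma then show that $e^{Q(\xi)}$ is integrable for the polynomial $Q$ of Proposition 9.

Lemma 10 therefore applies to $\Phi$. Both $\mathbb E\,e^\Phi$ and $\mathbb E^{\rm d}e^\Phi$ converge to the mean of $e^{Q(\xi)}$, which is finite and positive. The first identity in (29) and Proposition 8(b) give $P_N\to\mathcal F(s)$. ∎

## 6 Conclusion

The third order transition of the reunion probability and its three Tracy–Widom crossover functions do not depend on the free fermion structure. In the regime (4) they persist at every finite killing rate, which enters the critical window only through $\ell_c$ and $\sigma$. The Douglas–Kazakov bound on the density of momenta becomes the nonlocal constraint (7), and the transition occurs when the density $(\ell-g)/2\pi$ of unoccupied quantum numbers first touches zero.

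Two questions remain open. We have not determined the exponentially small right tail for $\ell>\ell_c$, which was computed in [5] for $c=\infty$. Also, our estimates are not uniform as $c\downarrow0$. In particular they do not cover a fixed killing rate over a fixed time, which corresponds to $c$ of order $N^{-1/2}$ in (4).

## Appendix A. The constants $\ell_c$ and $\sigma$

We compute $g(0)$ and $g''(0)$ using the conformal map of [18]. Consider

$$\mathcal P(z)=\frac{z^2}{2c}-i\big[G(z-\tfrac{ic}2)-G(z+\tfrac{ic}2)\big]=\frac{z^2}{2c}+\frac c{z^2}+O(z^{-4})$$

on the first quadrant slit along $ic/2+[0,a]$. It is continuous up to the boundary. It is real on the axes by symmetry, and on the slit because $U'=0$ there. On the upper side of the slit,

$$\mathcal P(k+\tfrac{ic}2)=\frac{k^2}{2c}-\frac c8-\frac{g(k)}2.\tag{37}$$

By the maximum principle, $\operatorname{Im}\mathcal P>0$. An analytic self-map of the upper half-plane that is continuous and real on $\mathbb R$ is affine. Composing with a Riemann map shows that $\mathcal P$ is a conformal map onto the upper half-plane.

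Let $x_4<x_3<x_2<x_1$ be the images of $ic/2+i0$, $a+ic/2$, $ic/2-i0$ and $0$. The Schwarz–Christoffel formula reads

$$\frac{dz}{d\mathcal P}=\sqrt{\frac c2}\,\frac{\mathcal P-x_3}{\sqrt{(\mathcal P-x_1)(\mathcal P-x_2)(\mathcal P-x_4)}}.$$

The expansion at infinity gives

$$x_1+x_2+x_4=2x_3,\qquad x_1^2+x_2^2+x_4^2-2x_3^2=3.\tag{38}$$

Put $D=x_1-x_4$ and $m=(x_2-x_4)/D$. The two sides of the slit have equal length, which gives $x_3-x_4=D(1-\mathbf E/\mathbf K)$. The segment from $ic/2$ to $0$ has length $c/2$, which with Legendre's relation gives $D=c\mathbf K^2/2\pi^2$.

The first equation in (38) now gives $x_4=D(1-m-2\mathbf E/\mathbf K)$, and the second becomes (5). The left side of (5) increases from $0$ to $\infty$, since its derivative in $m$ is

$$\frac{3\mathbf K\mathbf E\,(\mathbf K-\mathbf E)(\mathbf E-(1-m)\mathbf K)}{m(1-m)}>0.$$

So $m$ is unique. Finally, integrating $dz/d\mathcal P$ near $x_4$ gives

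$$\mathcal P(k+\tfrac{ic}2)=x_4+\frac{m\,k^2}{2c\,(1-\mathbf E/\mathbf K)^2}+O(k^4).$$

Comparison with (37) shows that $g(0)=\ell_c$ and $-g''(0)/2=\sigma^3$, as given in (6). ∎
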